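\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\tT}{\widetilde{\mathbf{T}}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\tA}{\widetilde A}
\newcommand{\tb}{\widetilde\beta}
\newcommand{\aU}{\alpha_{\mathbf{U}}}
\newcommand{\aT}{\alpha_{\widetilde{\mathbf{T}},\psi}}
\newcommand{\ap}{\alpha_{p,\psi}}
\newcommand{\pf}{p_{\mathrm{fail}}}

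\title{An elementary proof of the query bounds for\\ quantum eigenvalue estimation and transformation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low and Su showed how to prepare the Chebyshev history state of a block encoded non-normal matrix, given a bound on its Chebyshev polynomials of the second kind. From this state they estimate a real eigenvalue at the Heisenberg limit, given a sufficiently accurate eigenstate, and they apply a polynomial of the matrix to an input state. Their proof calls an optimal quantum linear system solver, which carries most of the difficulty.

We prove all three query bounds from first principles. In place of the cited solver we iterate one unitary, which advances a counter whenever the system is in the right-hand-side state. The initial state is nearly fixed by this unitary, hence so is the final state, and this forces the final state to be close to the solution. The argument needs no adiabatic theorem, estimate of the solution norm, singular value transformation, or amplitude amplification. It also gives slightly sharper bounds than the original statements.
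\end{abstract}

\section{Introduction}

A block encoding gives a quantum computer good access to the singular values of a matrix. When the matrix is not normal, its eigenvalues are harder to reach. Low and Su~\cite{LS} reach them through a \emph{Chebyshev history state}. Their central theorem prepares this state~\cite[Theorem~1]{LS}, and their algorithms for Quantum EigenValue Estimation (QEVE) and Quantum EigenValue Transformation (QEVT) are built on it~\cite[Theorems~3 and~4]{LS}.

This paper gives a short, self-contained proof of these three theorems. The only quantum primitives used are sums and products of block encodings, postselection, and measurement in the Fourier basis. The proof rests on the following observation: if $W$ is unitary, then $\norm{(W-I)W^t\Psi}$ does not depend on $t$. Table~\ref{tab:compare} compares our ingredients with the original ones.

\begin{table}[t]
\centering\small
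\begin{tabular}{p{0.17\textwidth}|p{0.38\textwidth}|p{0.34\textwidth}}
Step & Low and Su~\cite{LS} & This paper\\\hline
Matrix inversion & An optimal linear system solver, cited & One inequality, used twice (Lemma~\ref{lem:key})\\\hline
Padding & An enlarged system with its own block encoding and inverse & One diagonal weight\\\hline
Estimation & Rescaling of the spectrum, centered moduli, Dirichlet kernel tails & A second moment bound\\\hline
Transformation & Fixed-point amplitude amplification around the solver & A choice of the parameter $\eta$
\end{tabular}
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\end{table}

\subsection{Eigenvalue processing and linear systems}

The history state solves a linear system $Cx=b$ whose solution norm is not known in advance. To obtain the bound of~\cite{LS}, one must solve this system with $\bO(\kappa\log(1/\epsilon))$ queries, where $\norm{C}\le1$ and $\norm{C^{-1}}\le\kappa$. An extra factor of $\log\log\kappa$ would already be too much.

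The first such solver used a discrete adiabatic theorem~\cite{Costa}, and other adiabatic dynamics also suffice~\cite{CR}. Dalzell's kernel reflection~\cite{Dalzell} is much simpler once $\norm{C^{-1}b}$ is known to a constant factor. Block preconditioning~\cite{LS2} and the transducer of Gao, Ji and Liu~\cite{GJL} are likewise tuned to this norm. In~\cite{Dalzell,BRSL} the norm is found at optimal cost by a separate algorithm, which follows a path of auxiliary systems and budgets the failure probability along it. Optimal solvers also arise from multivariate signal processing~\cite{Low}. Shang's dissipative solver~\cite{Shang} is simple but quadratic in $\kappa$. The simplest complete earlier proof of the three theorems that we know combines~\cite{LS} with~\cite{Dalzell}.

There are other routes to non-normal eigenvalue problems. Regular block encodings~\cite{GLS} implement polynomials very directly, but they normalize by the maximum on the unit disk, which is exponentially large for Chebyshev polynomials. Further transformation methods appear in~\cite{NY,WLCL}, and estimators for diagonalizable matrices appear in~\cite{ZWY}. We know of no derivation of the three theorems from these works.

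\subsection{Chebyshev history state generation}

Throughout, $A$ is a square matrix, the oracle $O_A$ block encodes $\tA=A/\alpha_A$ with $\alpha_A\ge\norm{A}$, and $O_\psi\ket0=\ket\psi$. We write $\bT_j$ and $\bU_j$ for the Chebyshev polynomials of the first and second kind, and set $\tT_0=\frac12$ and $\tT_j=\bT_j$ for $j\ge1$. For the order $n$ in use, we are given a number
\begin{equation}\label{eq:aU}
\aU\ge\max_{0\le j<n}\norm{\bU_j(\tA)}.
\end{equation}

\begin{theorem}[Chebyshev history state generation]\label{thm:history}
Let $\tb_0,\dots,\tb_{n-1}$ be not all zero, let $\tb_n=\tb_{n+1}=0$, and let $O_{\tb}\ket0\propto\sum_{k=0}^{n-1}(\tb_k-\tb_{k+2})\ket{n-1-k}$. Assume \eqref{eq:aU} and put
\begin{equation}\label{eq:h}
h_l=\sum_{k=n-1-l}^{n-1}\tb_k\tT_{k+l-n+1}(\tA)\ket\psi,\qquad 0\le l<n.
\end{equation}
For every integer $\eta\ge0$, the state proportional to
\begin{equation}\label{eq:history}
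\ket0\sum_{l=0}^{n-1}\ket l\,h_l+\sum_{s=1}^{\eta}\ket s\sum_{l=0}^{n-1}\ket l\,h_{n-1}
\end{equation}
can be prepared with accuracy $\epsilon$ and probability $1-\pf$. The number of queries to $O_A$, $O_\psi$ and $O_{\tb}$ is
\[
\bO\left(\aU\, n\sqrt{\eta+1}\,\log\frac1\epsilon\,\log\frac1\pf\right).
\]
\end{theorem}

This implies~\cite[Theorem~1]{LS}, which has $\eta+1$ in place of $\sqrt{\eta+1}$ and is stated for real spectra.

To invert $C$, we construct a quantum walk with a counter in which every nearly fixed vector is close to the solution. To obtain a nearly fixed vector, we add counter values on which the walk does nothing but count, and place a broad wave packet there. This packet is known explicitly and changes very little in one step. After $\bO(\kappa)$ steps it has left the added counter values with certainty. It still changes very little in one step, so it is close to the solution.

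Several ingredients are borrowed. The generating function formulation is that of~\cite{LS}, and our diagonal weight is a form of the block preconditioning of~\cite{LS2}. Describing the solution as the kernel of $(I-\proj b)C$ is due to Suba\c{s}\i, Somma and Orsucci~\cite{SSO}. Reaching constant overlap and then filtering is due to Lin and Tong~\cite{LT}, and filters made of walk powers are used in~\cite{Costa}. A wave packet on a runway drives the NAND tree algorithm~\cite{FGG}. The closest relative of our walk is the implementation of transducers, where a clock in superposition feeds the input into a repeated unitary~\cite{BY,BJY}. Transducers that handle an unknown amplitude with an auxiliary register appear in~\cite{DLR}. To our knowledge, the counter walk for linear systems and its analysis in Lemmas~\ref{lem:key} and~\ref{lem:load} are new.

\subsection{Quantum eigenvalue estimation}

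\begin{theorem}[Quantum eigenvalue estimation]\label{thm:qeve}
Let $0<\epsilon\le\alpha_A$, and assume \eqref{eq:aU} with $n=6\lceil17\alpha_A/\epsilon\rceil$. Suppose that $A\ket{\psi_\lambda}=\lambda\ket{\psi_\lambda}$ with $\lambda$ real, and that
\[
\norm{\ket\psi-\ket{\psi_\lambda}}\le\frac1{4000\,\aU}.
\]
Then $\lambda$ can be estimated to within $\epsilon$ with probability $1-\pf$. The number of queries to $O_A$ and $O_\psi$ is
\[
\bO\left(\frac{\alpha_A}{\epsilon}\,\aU\log\frac1\pf\right).
\]
\end{theorem}

This implies~\cite[Theorem~3]{LS}, where the initial distance must be a sufficiently small multiple of $\sqrt{\epsilon/\alpha_A}/\aU$. Our proof multiplies the history state by a sine window, a standard device in phase estimation~\cite{HHL}. The Chebyshev recurrence then bounds the mean square error directly.

\subsection{Quantum eigenvalue transformation}

\begin{theorem}[Quantum eigenvalue transformation]\label{thm:qevt}
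In the setting of Theorem~\ref{thm:history}, let $p=\sum_{k=0}^{n-1}\tb_k\tT_k$. Suppose we are given bounds $\aT\ge\max_l\norm{h_l}$ and $0<\ap\le\norm{p(\tA)\ket\psi}$. Then the state proportional to $p(\tA)\ket\psi$ can be prepared with accuracy $\epsilon$ and probability $1-\pf$. The number of queries to $O_A$, $O_\psi$ and $O_{\tb}$ is
\[
\bO\left(\frac{\aT}{\ap}\,\aU\, n\log\frac1\epsilon\,\log\frac1\pf\right).
\]
\end{theorem}

This implies~\cite[Theorem~4]{LS}, whose first logarithm is $\log(\aT/(\ap\epsilon))$. The small gains in the three statements are by-products of the proof, and we claim no priority for them. In particular, \cite{LS2} improves these algorithms further in their use of $O_\psi$.

Section~\ref{sec:prelim} fixes conventions. Sections~\ref{sec:history}, \ref{sec:est} and~\ref{sec:transform} prove the three theorems in turn. Section~\ref{sec:faber} treats the Faber versions, and Section~\ref{sec:discuss} concludes.

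\section{Preliminaries}\label{sec:prelim}

We collect here our conventions, the Chebyshev identities that we need, and the basic rules for block encodings.

\subsection{Notation and terminology}

Norms are Euclidean or spectral, and kets are unit vectors. Registers may have any finite dimension, and identity factors in tensor products are often omitted. A query is one use of an oracle or its inverse, possibly controlled. Operations that do not depend on the oracles are free. For nonzero vectors $u$ and $v$, the triangle inequality gives
\begin{equation}\label{eq:normalize}
\norm{\frac u{\norm u}-\frac v{\norm v}}\le\frac{2\norm{u-v}}{\norm v}.
\end{equation}

Let $\epsilon,\pf\in(0,\frac12]$. An algorithm \emph{prepares $\ket x$ with accuracy $\epsilon$ and probability $1-\pf$} if it reports success with at least this probability, and on success its state is within distance $\epsilon$ of $\ket\phi\ket x$ for some state $\ket\phi$ of its work registers. Any constant success probability is raised to $1-\pf$ by $\bO(\log(1/\pf))$ independent attempts. It therefore suffices to achieve a constant.

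\begin{remark}
Allowing work registers does not weaken the guarantee on the output. Once they are discarded, the output $\rho$ is a mixture of pure states, each within $\epsilon$ of $\ket x$ up to a phase. Indeed, $f=\bra x\rho\ket x\ge(1-\epsilon^2/2)^2$. The Hermitian matrix $\rho^{1/2}(\proj x-fI)\rho^{1/2}$ is traceless, so it has zero diagonal in the Fourier transform $\{e_i\}$ of an eigenbasis. The nonzero vectors $\rho^{1/2}e_i$ decompose $\rho$, and each has squared overlap $f$ with $\ket x$ after normalization.
\end{remark}

\subsection{Chebyshev polynomials}

We have $\bT_j(\cos\theta)=\cos j\theta$ and $\bU_j(\cos\theta)=\sin((j+1)\theta)/\sin\theta$. With the convention $\bU_{-1}=\bU_{-2}=0$, the addition formulas give, for $j\ge0$ and $l\ge1$,
\begin{gather}
\bU_j(y)-2y\,\bU_{j-1}(y)+\bU_{j-2}(y)=\delta_{j0},\qquad \bU_j-\bU_{j-2}=2\tT_j,\label{eq:U}\\
\bT_{l+1}(y)+\bT_{l-1}(y)=2y\,\bT_l(y),\qquad \bT_{2l}=2\bT_l^2-1.\label{eq:T}
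\end{gather}

\subsection{Block encoding}

A unitary $V$ \emph{block encodes} $C$ if $(\bra0\otimes I)V(\ket0\otimes I)=C$. To \emph{apply} $C$ to a state $\ket u$, run $V$ and postselect the ancilla on $\ket0$. This succeeds with probability $\norm{C\ket u}^2$. We use three standard rules~\cite{GSLW}.
\begin{enumerate}
\item A known matrix of norm at most $1$ has a block encoding that makes no queries, namely a unitary dilation.
\item A product is block encoded by running the encodings of its factors with separate ancillas.
\item A convex combination $\sum_ic_iC_i$ is block encoded by preparing $\sum_i\sqrt{c_i}\ket i$, running the encoding of $C_i$ controlled on $i$, and undoing the preparation.
\end{enumerate}

\section{Chebyshev history state generation}\label{sec:history}

This section proves Theorem~\ref{thm:history}. Section~\ref{sec:walk} defines the walk and shows that its nearly fixed vectors are near the solution. Section~\ref{sec:counter} turns this into an inversion algorithm, which Section~\ref{sec:summary} applies to the Chebyshev recurrence.

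\subsection{Nearly fixed vectors of a walk}\label{sec:walk}

Let $V_+$ block encode an invertible matrix $C$ with $\norm{C^{-1}}\le\kappa$, and let $O_b\ket0=\ket b$. Let $\ket x$ be the normalization of $C^{-1}\ket b$. We regard $\ket b$ and $\ket x$ as vectors in the space of $V_+$, with the ancilla in $\ket0$. Let $R$ be the reflection about the subspace where the ancilla is $\ket0$. Relative to this subspace and its complement, write
\[
V_+=\begin{bmatrix}C&B\\B'&C'\end{bmatrix},\qquad
V_-=-RV_+R=\begin{bmatrix}-C&B\\B'&-C'\end{bmatrix},\qquad
M=\frac{V_+-V_-}2=\begin{bmatrix}C&0\\0&C'\end{bmatrix}.
\]
Unitarity gives $BB^\dagger=I-CC^\dagger$, so $\norm B^2\le1-\kappa^{-2}$. It also gives $(C')^\dagger C'=I-B^\dagger B\succeq\kappa^{-2}I$. Hence
\[
\norm{M^{-1}}\le\kappa,\qquad M\ket x=\mu\ket b\quad\text{for some }\mu>0.
\]

Now adjoin a counter register. For a unitary $Y$ on the counter, define
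\begin{equation}\label{eq:walk}
W_Y=V_-^\dagger\,S_Y\,V_+,\qquad S_Y=Y\otimes\proj b+I\otimes(I-\proj b).
\end{equation}
The operator $S_Y$ is $Y$ controlled on $\ket0$ and conjugated by $O_b$. So $W_Y$ costs $\bO(1)$ queries.

\begin{lemma}[Nearly fixed vectors are near the solution]\label{lem:key}
For every unitary $Y$ and every vector $\Psi$,
\[
\norm{(I-\proj x)\Psi}\le\frac\kappa2\norm{(W_Y-I)\Psi}.
\]
\end{lemma}

\begin{proof}
Let $Q=I-\proj b$. Since $QS_Y=Q$, we have $QV_-(W_Y-I)=Q(V_+-V_-)=2QM$. Thus $\norm{QM\Psi}\le\frac12\norm{(W_Y-I)\Psi}$. Write $M\Psi=\phi\otimes\ket b+QM\Psi$ and apply $M^{-1}$. This shows that $\Psi$ is within $\kappa\norm{QM\Psi}$ of $\mu^{-1}\phi\otimes\ket x$, a vector annihilated by $I-\proj x$.
\end{proof}

\subsection{Inversion with a counter}\label{sec:counter}

Let $m=\lceil5\kappa\rceil$. Give the counter the basis $\ket1,\dots,\ket{2m}$, and let $X$ be its cyclic increment. Let $W$ be the circuit $W_X$ of \eqref{eq:walk} with one change: each of $V_+$ and $V_-^\dagger$ is applied only if the counter currently exceeds $m$. Then $W$ is unitary and has two properties.
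\begin{enumerate}
\item[(a)] $W\ket j\ket b=\ket{j+1}\ket b$ for $j<m$, and $W\ket m\ket b=\ket{m+1}V_-^\dagger\ket b$.
\item[(b)] On counter values $m<j<2m$, the operator $W$ agrees with $W_X$, and it raises the counter by $0$ or $1$.
\end{enumerate}
We start from the unit vector
\[
\Psi_0=\ket w\ket b,\qquad\ket w=\sqrt{\frac2m}\sum_{j=1}^{m-1}\sin\left(\frac{\pi j}m\right)\ket j.
\]

\begin{lemma}[Constant overlap]\label{lem:load}
The state $\Psi_m=W^m\Psi_0$ satisfies $\norm{(I-\proj x)\Psi_m}\le\frac12$.
\end{lemma}

\begin{proof}
By (a), (b) and induction on $t\le m$, the state $W^t\Psi_0$ is supported on counter values $t<j<m+t$, and its component at each $j\le m$ is a multiple of $\ket j\ket b$. In particular, $\Psi_m$ is supported on $m<j<2m$, where $W$ agrees with $W_X$. Since $W^m$ is unitary and commutes with $W-I$,
\[
\norm{(W_X-I)\Psi_m}=\norm{(W-I)\Psi_m}=\norm{(W-I)\Psi_0}=\norm{(X-I)\ket w}\le\frac{\sqrt2\,\pi}m\le\frac1\kappa.
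\]
The third equality is (a). The first inequality holds because $(X-I)\ket w$ has at most $m$ nonzero entries, each of size at most $\sqrt{2/m}\cdot\pi/m$. Now apply Lemma~\ref{lem:key}.
\end{proof}

A second use of Lemma~\ref{lem:key} removes the remaining error.

\begin{proposition}[Matrix inversion]\label{prop:invert}
Given $\kappa\ge\norm{C^{-1}}$, the state $\ket x$ can be prepared with accuracy $\epsilon$ and probability $\frac34$ using $\bO(\kappa\log(1/\epsilon))$ queries to $V_+$ and $O_b$.
\end{proposition}

\begin{proof}
Let $G=V_-^\dagger(I-2\proj b)V_+$. This is \eqref{eq:walk} with a one-dimensional counter and $Y=-1$. Since $\bra bV_+\ket x=\bra bC\ket x=\mu$,
\[
G\ket x=V_-^\dagger\left(V_+\ket x-2\mu\ket b\right)=V_-^\dagger(V_+-2M)\ket x=\ket x.
\]
So the unitary $G$ preserves the orthogonal complement of $\ket x$. By Lemma~\ref{lem:key}, each of its eigenvalues $z$ on this complement has $\abs{z-1}\ge2/\kappa$. The average $F=\frac1m\sum_{k=0}^{m-1}G^k$ therefore fixes $\ket x$, and its norm on the complement is at most
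\[
\max_z\frac{\abs{z^m-1}}{m\abs{z-1}}\le\frac\kappa m\le\frac15.
\]
It is block encoded with $m-1$ uses of $G$, the $i$th use being controlled on $k\ge i$.

By Lemma~\ref{lem:load}, $\Psi_m=\phi\otimes\ket x+\Delta$ with $\Delta=(I-\proj x)\Psi_m$, $\norm\Delta\le\frac12$ and $\norm\phi^2\ge\frac34$. Apply $F^r$ with $r=\lceil\log_2(1/\epsilon)\rceil$. The result is the orthogonal sum $\phi\otimes\ket x+F^r\Delta$, so the success probability is at least $\frac34$. By \eqref{eq:normalize}, the error is at most $5^{-r}/\norm\phi\le2^{-r}\le\epsilon$. The total cost is $\bO(m+mr)$ queries.
\end{proof}

\begin{remark}
The solution norm $1/\mu$ appears nowhere in the algorithm. It influences how far the counter advances, and the counter is never read.
\end{remark}

\subsection{Summary of Chebyshev history state generation}\label{sec:summary}

Let $L=\sum_{l=0}^{n-2}\ket{l+1}\!\bra l$ be the lower shift on $\mathbb C^n$, and put
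\[
Z=I-2L\otimes\tA+L^2\otimes I,\qquad D=\operatorname{diag}\left(1,\dots,1,\sqrt{1+\eta n}\right)\otimes I.
\]
The algorithm has three steps.
\begin{enumerate}
\item Block encode $C=\frac14ZD^{-1}$. This takes one query to $O_A$, because $\frac14Z$ is a convex combination of $I$, $-L\otimes\tA$ and $L^2\otimes I$, and $\norm{D^{-1}}\le1$.
\item Run Proposition~\ref{prop:invert} with $\ket b=(O_{\tb}\ket0)\ket\psi$ and $\kappa=4n\aU\sqrt{\eta+1}$.
\item On $\mathbb C^n$, apply the isometry that sends $\ket l$ to $\ket0\ket l$ for $l<n-1$, and
\[
\ket{n-1}\ \mapsto\ \frac1{\sqrt{1+\eta n}}\left(\ket0\ket{n-1}+\sum_{s=1}^\eta\sum_{l=0}^{n-1}\ket s\ket l\right).
\]
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:history}]
Since $L^n=0$, comparing powers of $L$ and using \eqref{eq:U} gives
\begin{equation}\label{eq:inverse}
Z^{-1}=\sum_{j=0}^{n-1}L^j\otimes\bU_j(\tA),\qquad Z^{-1}(I-L^2)=2\sum_{j=0}^{n-1}L^j\otimes\tT_j(\tA).
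\end{equation}
By the first identity, $\norm{Z^{-1}}\le n\aU$, and the last block row of $Z^{-1}$ has norm at most $\sqrt n\,\aU$. So for every unit vector $u$,
\[
\norm{DZ^{-1}u}^2=\norm{Z^{-1}u}^2+\eta n\norm{(\bra{n-1}\otimes I)Z^{-1}u}^2\le(1+\eta)\,n^2\aU^2.
\]
Hence $\norm{C^{-1}}\le\kappa$, as step 2 requires.

Next, $\ket b\propto(I-L^2)\sum_k\tb_k\ket{n-1-k}\ket\psi$. The second identity in \eqref{eq:inverse} then gives $C^{-1}\ket b\propto D\sum_l\ket l\,h_l$, and step 3 maps this vector to \eqref{eq:history}. The query count follows from Proposition~\ref{prop:invert}.
\end{proof}

\section{Quantum eigenvalue estimation}\label{sec:est}

We first show that a windowed sequence of Chebyshev values is nearly an eigenvector of a known observable. Measuring that observable then proves Theorem~\ref{thm:qeve}.

\subsection{A second moment bound}

Let $X_n$ be the cyclic increment on $\mathbb C^n$, and let $H=(X_n+X_n^\dagger)/2$. To measure $H$, measure in the Fourier basis and report $\cos(2\pi k/n)$ on outcome $k$. Put $s_l=\sin(\pi l/n)$.

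\begin{lemma}[Windowed Chebyshev vector]\label{lem:window}
Let $n$ be a positive multiple of $6$, let $y\in[-1,1]$, and let $v=\sum_{l=0}^{n-1}s_l\bT_l(y)\ket l$. Then
\[
\norm{(H-yI)v}\le\frac\pi{\sqrt n},\qquad\norm v\ge\frac{\sqrt n}{10}.
\]
\end{lemma}

\begin{proof}
Write $t_l=\bT_l(y)\in[-1,1]$, and note that $s_0=s_n=0$. By \eqref{eq:T}, entry $l\ge1$ of $(H-yI)v$ is
\[
\tfrac12(s_{l+1}-s_l)\,t_{l+1}+\tfrac12(s_{l-1}-s_l)\,t_{l-1}.
\]
Entry $0$ is $\frac12(s_1t_1+s_{n-1}t_{n-1})$. All $n$ entries have size at most $\pi/n$, which gives the first bound.

Since $t_{2l}=2t_l^2-1$, at least one of $\abs{t_l}$ and $\abs{t_{2l}}$ is $\frac12$ or more. The $n/6$ pairs $\{l,2l\}$ with $n/6\le l<n/3$ are disjoint and have $s_l,s_{2l}\ge\frac12$. Each contributes at least $\frac1{16}$ to $\norm v^2$, so $\norm v^2\ge n/96$.
\end{proof}

\subsection{Summary of quantum eigenvalue estimation}

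One run consists of the following steps, and is abandoned if step 1 or 2 fails.
\begin{enumerate}
\item Use Theorem~\ref{thm:history} with $\eta=0$, $\tb_k=\delta_{k,n-1}$, accuracy $\frac1{200}$ and probability $\frac12$. Here $O_{\tb}\ket0=(\ket0-\ket2)/\sqrt2$ needs no queries.
\item Apply $\operatorname{diag}(s_0,\dots,s_{n-1})$.
\item Measure $H$ and multiply the outcome by $\alpha_A$.
\end{enumerate}
The algorithm returns the median of the estimates from $\bO(\log(1/\pf))$ runs.

\begin{proof}[Proof of Theorem~\ref{thm:qeve}]
Let $y=\lambda/\alpha_A\in[-1,1]$, and let $v$ be as in Lemma~\ref{lem:window}. Step 1 targets $h=\sum_l\ket l\,\tT_l(\tA)\ket\psi$. We compare it with $h^*=\sum_l\tT_l(y)\ket l\ket{\psi_\lambda}$. Since $s_0=0$, the window maps $h^*$ to $v\otimes\ket{\psi_\lambda}$. Therefore
\[
\sqrt n/10\le\norm v\le\norm{h^*}\le\sqrt n.
\]
By \eqref{eq:U}, $\norm{\tT_l(\tA)}\le\aU$ for $l<n$, so $\norm{h-h^*}\le\sqrt n/4000$. By \eqref{eq:normalize}, the state after step 1 is within $\frac1{200}+\frac1{200}=\frac1{100}$ of $\ket\phi\otimes h^*/\norm{h^*}$, for some work state $\ket\phi$.

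The window maps this ideal state to a vector of norm at least $\frac1{10}$. So step 2 succeeds with probability at least $0.09^2$. By \eqref{eq:normalize}, it leaves a state within $\frac15$ of $\ket\phi\otimes(v/\norm v)\otimes\ket{\psi_\lambda}$.

Let $P$ project onto the eigenspaces of $H$ whose eigenvalues are farther than $100/n$ from $y$. Lemma~\ref{lem:window} gives
\[
\frac{\norm{Pv}}{\norm v}\le\frac n{100}\cdot\frac{\norm{(H-yI)v}}{\norm v}\le\frac\pi{10}.
\]
Since $100\alpha_A/n\le\epsilon$, a completed run errs by more than $\epsilon$ with probability at most $(\frac\pi{10}+\frac15)^2<\frac13$.

Score a run $+1$ if it is accurate, $-1$ if it is inaccurate, and $0$ if it is abandoned. The mean score is at least a positive absolute constant. By Hoeffding's inequality, the total over $\bO(\log(1/\pf))$ runs is positive with probability at least $1-\pf$, and then the median is accurate. Each run makes $\bO(n\aU)$ queries.
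\end{proof}

\section{Quantum eigenvalue transformation}\label{sec:transform}

The cost in Theorem~\ref{thm:history} grows only as $\sqrt{\eta+1}$. We can therefore afford to make $\eta$ so large that the desired output carries half of the weight. The algorithm has two steps.
\begin{enumerate}
\item Use Theorem~\ref{thm:history} with $\eta=\lceil(\aT/\ap)^2\rceil$, accuracy $\epsilon/4$ and probability $\frac12$.
\item Measure whether $s\ge1$, and report success if so.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:qevt}]
We have $h_{n-1}=p(\tA)\ket\psi$, and in particular $\aT\ge\ap$. In \eqref{eq:history}, the part with $s=0$ has squared norm at most $n\aT^2$. The part with $s\ge1$ is a fixed vector tensored with $h_{n-1}$, and has squared norm at least $\eta n\ap^2\ge n\aT^2$. Its amplitude in the normalized state is thus at least $1/\sqrt2$.

Step 2 therefore succeeds with probability at least $(1/\sqrt2-\epsilon/4)^2\ge\frac14$. By \eqref{eq:normalize}, the error is then at most $2\sqrt2\cdot\epsilon/4<\epsilon$. Finally, $\sqrt{\eta+1}\le\sqrt3\,\aT/\ap$, which gives the query count.
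\end{proof}

\section{Eigenvalue processing over the complex plane}\label{sec:faber}

The proofs of Theorems~\ref{thm:history} and~\ref{thm:qevt} use Chebyshev polynomials only through \eqref{eq:inverse}. They therefore also give the Faber versions in~\cite{LS}.

Let $\mathcal E\subset\mathbb C$ be compact, and let $\mathbf\Psi(w)=\varsigma w+\varsigma_0+\varsigma_1/w+\cdots$, with $\varsigma>0$, map $\abs w>1$ conformally onto the complement of $\mathcal E$. Put $g(y)=y\mathbf\Psi(1/y)$ and $r_{\mathcal E}=\max_{z\in\mathcal E}\abs z$. The Faber polynomials $\bF_j$ of $\mathcal E$ have the classical generating functions~\cite{Suetin}
\begin{equation}\label{eq:faber}
\frac1{g(y)-yz}=\sum_{j\ge1}\frac{\bF_j'(z)}j\,y^{j-1},\qquad\frac{\mathbf\Psi'(1/y)}{g(y)-yz}=\sum_{j\ge0}\bF_j(z)\,y^j.
\end{equation}
Write $\mathbf\Psi'(L^{-1})$ for the power series $\mathbf\Psi'(1/y)$ evaluated at $y=L$.

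\begin{corollary}[Faber versions]
Theorems~\ref{thm:history} and~\ref{thm:qevt} hold with $\tT_j$ replaced by $\bF_j$, with $O_{\tb}\ket0\propto\mathbf\Psi'(L^{-1})\sum_k\tb_k\ket{n-1-k}$, and with $\aU$ replaced by $(1+r_{\mathcal E})\alpha_{\bF'}$. In place of \eqref{eq:aU}, we assume a given bound $\alpha_{\bF'}\ge\max_{1\le j\le n}\norm{\bF_j'(\tA)}/j$.
\end{corollary}

\begin{proof}
By the maximum principle, $\abs g\le r_{\mathcal E}$ on the open unit disk. The matrix $g(L)$ is a compression of multiplication by $g$ on the Hardy space, so $\norm{g(L)}\le r_{\mathcal E}$. Let $Z=g(L)\otimes I-L\otimes\tA$. Then $Z/(1+r_{\mathcal E})$ is block encoded with one query.

Both parts of \eqref{eq:faber} are identities of power series in $y$ whose coefficients are polynomials in $z$. Since $L$ is nilpotent, we may substitute $y=L\otimes I$ and $z=I\otimes\tA$. This gives the two identities that replace \eqref{eq:inverse}. The rest of both proofs is unchanged, with $1+r_{\mathcal E}$ in place of $4$.
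\end{proof}

For a fixed region, $r_{\mathcal E}$ is a constant. The corresponding factor is also treated as a constant in~\cite{LS}.

\section{Discussion}\label{sec:discuss}

We have derived the query bounds for history state generation, eigenvalue estimation and eigenvalue transformation from Lemma~\ref{lem:key} and the Chebyshev recurrence. The lemma is used twice: with a counter it yields constant overlap with the solution, and with a sign flip it yields the spectral gap for the filter. Proposition~\ref{prop:invert} applies to any block encoded invertible matrix with a known bound on its inverse, so it may shorten other arguments that call an optimal solver.

Our results concern query complexity. We have not revisited the other contributions of~\cite{LS}, such as the block encoded form of QEVT, the gate-efficient generation of Fourier coefficients, and the approximation bounds behind the applications. Our algorithms also query $O_\psi$ about as often as $O_A$, whereas fewer state preparations are possible~\cite{LS2,GJL,Low}. It would be interesting to know whether a counter walk can match those bounds with an equally short proof.

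\end{document}
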